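# Polynomial-Time Learning of Menus of Lotteries and Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

For an additive buyer with correlated values, known algorithms that learn a near-optimal menu of $\ell$ lotteries over $m$ items take time exponential in $m$. We show that polynomial time suffices at every fixed accuracy if the seller may post a menu polynomially longer than the one it competes with. For values in $[0,1]$, our algorithm has regret at most $\varepsilon mT$ once $T\ge m\,\ell^{O(1/\varepsilon^4)}$, and it uses $m\,\ell^{O(1/\varepsilon^4)}$ operations per round. The sequence of buyers is arbitrary, and the seller sees only which entry each buyer selects. The same algorithm learns menus of multi-item two-part tariffs. A variant earns a $1-\varepsilon$ fraction of the benchmark revenue in quasi-polynomial time.

The main idea is to discretize the buyers instead of the menus, which replaces revenue by a concave objective. We also prove three limits. Without longer menus, the problem is NP-hard at a fixed accuracy. Under bandit feedback, the exponent of $\ell$ must grow polynomially in $1/\varepsilon$, and a multiplicative guarantee requires quasi-polynomial time.

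## 1 Introduction

**Overview.** Balcan and Beyhaghi (2023) proved that menus of lotteries and of two-part tariffs can be learned against adversarial buyers. They build a finite set of menus that nearly preserves revenue and run an experts algorithm on it. For lotteries, this set has size exponential in $\ell m$. Their bandit regret bound, of order $T^{1-1/(2\ell m+4)}$, also becomes informative only after exponentially many rounds. They ask whether more efficient algorithms exist, and whether one technique can handle both families. We answer both questions for buyers who are additive across items.

**Problem Setup.** A lottery sells each of $m$ items with a stated probability for a single price. A two-part tariff charges an up-front fee for the right to buy at stated per-unit prices. We use a common generalization in which the per-unit prices and the availability of items may be random. Each buyer takes her favorite entry of the posted menu.

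The benchmark is the best menu of length $\ell$. Unlike in the earlier work, the learner may post longer menus from the same family. Writing these menus out counts toward its running time.

### 1.1 Our Contributions

**Technical Challenge and a Concave Discretization.** Revenue is discontinuous in the menu, and finding a nearly best menu of length $\ell$ is NP-hard. We get around this in two steps.

First, revenue is well approximated by the rate at which the buyer's utility grows when all prices are discounted. This rate is a difference of two convex functions of the menu.

Second, we assign each buyer a short *label*, computed from her values for $O(\varepsilon^{-4}\log\ell)$ random items. For any menu of length $\ell$, the label identifies an entry that is nearly her favorite. The learner keeps one entry per label. In the first convex function, it replaces the buyer's favorite entry by the entry assigned to her label.

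The resulting objective is concave. It bounds the revenue of an actual menu from below, and its maximum nearly matches the benchmark (Theorem 2). No rounding step is needed.

**Online and Distributional Learning.** We optimize this objective by gradient ascent. Mixing small side offers into the menu makes a single purchase reveal both the label and an unbiased gradient estimate. This gives polynomial-time bandit algorithms (Theorems 5 and 11), and running them on samples gives approximation schemes (Theorems 9 and 13). Sampling items in proportion to the buyer's values gives a multiplicative guarantee (Theorem 12).

### 1.2 Summary of Contributions

For **menus of two-part tariffs** over $m$ items with $K$ units each:

- Regret $\varepsilon mT$ is achievable with time and number of rounds polynomial in $m$ and $\ell$, for fixed $\varepsilon$ and $K$. The exponent of $\ell$ depends on $K$ only through $\log\log K$. The posted tariffs are randomized.

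For **menus of lotteries**:

- Regret $\varepsilon mT$ is achievable with $m\,\ell^{O(1/\varepsilon^4)}$ rounds and as many operations per round. Every bandit algorithm needs total time $\ell^{\tilde\Omega(1/\sqrt\varepsilon)}$.
- If each buyer's total value lies in $[1,H]$, a $1-\varepsilon$ fraction of the benchmark is achievable in time $m^{O(\varepsilon^{-4}\log\ell\,\log^2H)}$. For constant $H\ge2$ and small constant $\varepsilon$, the exponent $\Theta(\log\ell)$ is optimal under bandit feedback.
- For fixed $\ell$ and $\varepsilon$, a $1-\varepsilon$ fraction is achievable from samples in time polynomial in $m$ and $H$.
- Longer menus are necessary unless $\mathrm{NP}=\mathrm{RP}$. The polynomial bandit guarantee is impossible for unit-demand buyers.

### 1.3 Related Work

**Learning Menus.** Balcan et al. (2018) bound the sample complexity of both families, and Balcan et al. (2020) optimize single-item tariffs in time exponential in $\ell$. Discretizing all lotteries competes with the optimal mechanism at a cost exponential in $m$ (Dughmi et al., 2014; Hart and Nisan, 2019).

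For unit-demand buyers, Dughmi et al. prove that optimizing over short menus is NP-hard, and ask whether a polynomially longer menu can be found efficiently. We answer the analogous question for additive buyers with bounded values. Other approximation schemes treat a single lottery for a unit-demand buyer (Cheng et al., 2015), independent values (Kothari et al., 2019), or one-dimensional types (Balcan et al., 2026).

Gradient methods on long menus work well in practice (Dütting et al., 2019), and Hertrich et al. (2023) prove connectivity results for their near-optimal solutions. Those works do not give a polynomial-time optimization guarantee.

**Techniques We Build On.** Discounting prices to protect revenue is an idea attributed to Nisan; see Balcan et al. (2008) and Chawla et al. (2007). Surrogates that are differences of convex functions appear in McAllester et al. (2010) and Mohri and Muñoz Medina (2016). Cheng et al. sparsify lotteries by sampling, whereas we sample from the valuation. This resembles the random projections of Arriaga and Vempala (2006) for large-margin classification.

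Dai et al. (2026) and Zuo (2026) use menus to obtain extra feedback about one item. Our ladders follow Lemma 3.1 of Dai et al. The new step here is to use a data-independent label to make the surrogate concave.

## 2 Model and Preliminaries

There are $m$ items with $K$ units each. A valuation $v=(v_1,\dots,v_m)$ consists of nondecreasing functions $v_i:\{0,\dots,K\}\to\mathbb R_{\ge0}$ with $v_i(0)=0$. Values add across items. Write $|v|=\sum_iv_i(K)$, and call $v$ *bounded* if $v_i(K)\le1$ for all $i$. The buyer's surplus from item $i$ at per-unit price $b\ge0$ is
$$S_i(b)=\max_{0\le q\le K}\,(v_i(q)-qb).$$

A *tariff* $e=(x,a)$ consists of a fee $a\ge0$ and finitely many probabilities $x_{i,b}$ with $\sum_bx_{i,b}\le1$ for each $i$. After the fee is paid, item $i$ is offered at per-unit price $b$ with probability $x_{i,b}$, and is withheld with the remaining probability. The buyer's utility is
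$$U(v,e)=\sum_{i,b}x_{i,b}S_i(b)-a,$$
which is linear in $e$.

A *lottery* is the case $K=1$ with $0$ as the only per-unit price. Then $v$ and $x$ are vectors in $\mathbb R^m$ and $U(v,e)=v\cdot x-a$. The two-part tariffs of Balcan and Beyhaghi are the deterministic tariffs with $m=1$.

A *menu* $M$ is a finite list of tariffs together with the null entry $(0,0)$, which is not counted in its length. The buyer selects an entry attaining $u(v,M)=\max_{e\in M}U(v,e)$, and $\mathrm{Rev}(M,v)$ is her expected total payment. Benchmarks and lower bounds break ties by a fixed rule favoring the seller. Our algorithms meet their guarantees however their own buyers break ties.

**Online Setting.** An arbitrary sequence $v^1,\dots,v^T$ is fixed in advance. In round $t$, the seller posts $M_t$ and observes only the index of the selected entry. We call this *bandit feedback*. Let $\mathrm{OPT}_\ell$ be the supremum of $\sum_t\mathrm{Rev}(M,v^t)$ over menus of length at most $\ell$ in the family under discussion. The regret is $\mathrm{OPT}_\ell-\mathbb E\sum_t\mathrm{Rev}(M_t,v^t)$.

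**Distributional Setting.** The seller receives independent samples from an arbitrary distribution $\mathcal D$ over valuations. The benchmark $\mathrm{OPT}_\ell(\mathcal D)$ is the supremum of expected revenue over the same menus.

We assume $\ell\ge2$ and $0<\varepsilon\le1/2$. Running times of our algorithms count arithmetic operations and random draws. We use two standard facts.

**(F1)** If each of $X_0,\dots,X_\ell$ is an average of $k$ independent $[0,1]$-valued variables, then Hoeffding's lemma gives
$$\mathbb E\max_j(X_j-\mathbb EX_j)\le\sqrt{\ln(\ell+1)/(2k)}.$$

**(F2)** (Zinkevich, 2003.) Let $\Theta$ be a closed convex set that contains $0$ and lies in the ball of radius $R$ around $0$. Run projected gradient ascent from $0$, with step size $R/(\Lambda\sqrt T)$, on at most $T$ linear functions $f_t$ whose gradients have norm at most $\Lambda$. Then the iterates satisfy $\sum_t(f_t(\theta)-f_t(\theta^t))\le R\Lambda\sqrt T$ for all $\theta\in\Theta$, even if $f_t$ depends on $\theta^t$.

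## 3 Menus of Two-Part Tariffs

### 3.1 Discretization Procedure

Put $c=1-\varepsilon$. Let $e^c$ be the tariff $e$ with its fee and all its per-unit prices multiplied by $c$, and define $M^c$ entrywise. The utility $U(v,e^c)=\sum_{i,b}x_{i,b}S_i(cb)-ca$ is again linear in $e$.

Fix a set $B$ of $G$ prices and a number $W>0$. Let $\mathcal E$ be the convex set of tariffs with prices in $B$ and fee at most $W$.

**Definition 1 (sketch).** A *sketch* consists of a random seed $\omega$ and, for each valuation $v$, a random label $s\in[N]$ whose law depends only on $\omega$ and $v$. It has *error* $\eta(\cdot)$ if, for every menu $M\subseteq\mathcal E$ of length at most $\ell$, there are maps $D_\omega:[N]\to M$ such that
$$\mathbb E_{\omega,s}\big[u(v,M^c)-U(v,D_\omega(s)^c)\big]\le\eta(v)\qquad\text{for every }v.$$

A *table* is a point $\theta=(\theta_1,\dots,\theta_N)\in\mathcal E^N$. We regard it as a menu with null entry $\theta_0$. Define
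$$\Phi(M,v)=\frac{u(v,M^c)-u(v,M)}{\varepsilon},\qquad F(\theta;v,s)=\frac{U(v,\theta_s^c)-u(v,\theta)}{\varepsilon}.$$

**Theorem 2.** *The function $F$ is concave in $\theta$, and the following hold under any tie-breaking.*

1. *For every menu $M$ and valuation $v$, $\ \mathrm{Rev}(M,v)\le\Phi(M,v)\le\mathrm{Rev}(M^c,v)/c$.*
2. *For every $\theta$, $v$ and $s$, $\ \mathrm{Rev}(\theta^c,v)\ge c\,F(\theta;v,s)$.*
3. *Given a sketch with error $\eta$ and a menu $M\subseteq\mathcal E$ of length at most $\ell$, there is a table $\theta^*$, depending only on $M$ and $\omega$, such that $\mathbb E\,F(\theta^*;v,s)\ge\Phi(M,v)-\eta(v)/\varepsilon$ for every $v$.*

**Proof idea.** The buyer is never required to take the entry assigned to her label. If she prefers another entry, $F$ only underestimates the revenue by more. Conversely, a table can imitate a short menu by repeating its entries, and repetitions give the buyer no new options.

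*Proof.* The term $U(v,\theta_s^c)$ is linear in $\theta$, and $u(v,\theta)$ is a maximum of linear functions. So $F$ is concave.

A *plan* for $M$ is an entry together with a quantity for each item and price. If a plan has expected value $V$ and expected payment $P$ in $M$, it has value $V$ and payment $cP$ in $M^c$. A plan optimal in $M$ therefore gives
$$u(v,M^c)\ge V-cP=u(v,M)+\varepsilon P.$$
A plan $(V',P')$ optimal in $M^c$ yields revenue $cP'$ and gives
$$u(v,M)\ge V'-P'=u(v,M^c)-\varepsilon P'.$$
This proves part 1. Part 2 follows because $F(\theta;v,s)\le\Phi(\theta,v)$.

For part 3, set $\theta^*_s=D_\omega(s)$. Every entry of $\theta^*$ belongs to $M$, so $u(v,\theta^*)\le u(v,M)$. Now apply Definition 1. ∎

It remains to find a small price set and a sketch with few labels.

**Lemma 3.** *For bounded valuations and $W=m$, there is a set $B$ with $G=O(\varepsilon^{-2}\log(K/\varepsilon))$ and the following property. For every menu $M$, some menu $M'\subseteq\mathcal E$ of no greater length satisfies $\Phi(M',v)\ge\mathrm{Rev}(M,v)-\varepsilon m$ for all $v$.*

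*Proof.* Let $B$ contain $0$ and the numbers $(1+\varepsilon^2)^{-j}$ for $j=0,1,\dots$, stopping at the first that is at most $\varepsilon^2/K$. Entries with fee above $m$ are never selected, so we may assume $M$ has none. Obtain $M'$ by rounding each per-unit price $b$ down to the nearest $b'\in B$.

We claim that $S_i(b')-S_i(b)\le\varepsilon^2$. If $b\ge1$, both surpluses vanish. If $b'=0$, the difference is at most $Kb\le\varepsilon^2$. Otherwise, let $q$ be optimal at price $b'$. Then $qb'\le1$, and the difference is at most $q(b-b')\le\varepsilon^2qb'\le\varepsilon^2$.

Hence $u(v,M')\le u(v,M)+\varepsilon^2m$. Lower prices also give $u(v,(M')^c)\ge u(v,M^c)$. So $\Phi(M',v)\ge\Phi(M,v)-\varepsilon m$, and Theorem 2(1) completes the proof. ∎

**Lemma 4.** *Let $k=\lceil\ln(\ell+1)/(2\varepsilon^4)\rceil$. For any $B$, bounded valuations have a sketch with $N=(G+1)^k$ labels and error $\varepsilon^2m$.*

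*Proof.* The seed consists of $k$ independent uniform pairs $(i_r,\tau_r)\in[m]\times[0,1]$. For each $r$, the label records how many $b\in B$ satisfy $S_{i_r}(cb)>\tau_r$. Surplus is nonincreasing in price, so this number determines which prices do. The label therefore determines, for every $e=(x,a)\in\mathcal E$,
$$\hat U(e)=\frac mk\sum_{r=1}^k\sum_{b\in B}x_{i_r,b}\,\mathbb 1\{S_{i_r}(cb)>\tau_r\}-ca.$$
The $k$ inner sums are independent and lie in $[0,1]$, and $\mathbb E\hat U(e)=U(v,e^c)$.

Let $D=D_\omega(s)$ maximize $\hat U$ over $M$, and let $e_*$ maximize $U(v,e^c)$ over $M$. Since $\hat U(D)\ge\hat U(e_*)$,
$$U(v,e_*^c)-U(v,D^c)\le\big[U(v,e_*^c)-\hat U(e_*)\big]+\max_{e\in M}\big[\hat U(e)-U(v,e^c)\big].\tag{1}$$
The first bracket has mean zero. By (F1), the maximum has mean at most $\varepsilon^2m$. ∎

### 3.2 Online Learning

**Theorem 5.** *For menus of tariffs and bounded valuations, there is a bandit algorithm with the following guarantee, where*
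$$L=\ell^{\,O(\varepsilon^{-4}(\log(1/\varepsilon)+\log\log(K+2)))}.$$
*It posts menus of length at most $L$, uses $O(mL)$ operations per round, and has regret at most $\varepsilon mT$ whenever $T\ge mL$.*

Two constructions let us read a gradient from one purchase.

The *blend* of menus $M_1,\dots,M_n$, with positive weights $\lambda_j$ summing to $1$, has one entry $\sum_j\lambda_je_j$ for each tuple $(e_1,\dots,e_n)\in\prod_jM_j$. The sum is taken in the coordinates $(x,a)$.

The *ladder* of tariffs $e_1,\dots,e_n$ has the entries $(e_1+\dots+e_g)/n$ for $g=0,\dots,n$.

**Lemma 6.** *In a blend, each component $e_j$ of the selected tuple is optimal in $M_j$. The buyer pays at least $\lambda_1$ times the payment of some optimal plan for $M_1$.*

*In a ladder, suppose that $U(v,e_1)\ge\dots\ge U(v,e_n)$ and that none of these is zero. Then the selected index $g$ is the number of $j$ with $U(v,e_j)>0$.*

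*Proof.* Utility is linear, so it is maximized separately in each component of a blend. The buyer purchases an optimal quantity at each realized price. Her payment is thus a weighted sum of the nonnegative payments of optimal plans for the components. In a ladder, her utility is a partial sum of a nonincreasing sequence. It is uniquely maximized by including exactly the positive terms. ∎

**Definition 7 (probes).** *Probes* for a sketch are menus $Q_1,\dots,Q_n$, built from $\omega$ and fresh randomness, in which any fixed buyer's optimal entries are almost surely unique. These entries must determine her label $s$ and two vectors $\hat S^c,\hat S^1\in\mathbb R^{[m]\times B}$ of Euclidean norm at most $W\sqrt G$, such that
$$\mathbb E[\hat S^\lambda_{i,b}\mid\omega,s]=S_i(\lambda b)\qquad\text{for }\lambda\in\{c,1\}.$$

For gradients and projections, we give each tariff the Euclidean coordinates $(x,a/W)$. Put $R=\sqrt{2mN}$ and $\Lambda=2W\sqrt{G+1}/\varepsilon$.

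> **Algorithm 1: Gradient ascent on a table.**
> Draw the seed $\omega$ and set $\theta^1=0$. In round $t$:
>
> 1. Form $\tilde\theta^t$ by adding an independent uniform amount from $[0,\varepsilon^2]$ to each of the $N$ fees in $\theta^t$. Draw probes $Q_1,\dots,Q_n$.
> 2. Post the blend that gives weight $c$ to $(\theta^t)^c$ and weight $\varepsilon/(n+1)$ to each of $\tilde\theta^t,Q_1,\dots,Q_n$.
> 3. From the selected tuple, read the index $j_t\in\{0,\dots,N\}$ chosen in $\tilde\theta^t$, the label $s_t$, and $\hat S^c,\hat S^1$.
> 4. Writing $\theta_s=(x_s,a_s)$, define
> $$\hat f_t(\theta)=\tfrac1\varepsilon\big[\hat S^c\cdot x_{s_t}-ca_{s_t}-\hat S^1\cdot x_{j_t}+a_{j_t}\big].$$
> 5. Let $\theta^{t+1}$ be the projection of $\theta^t+\frac{R}{\Lambda\sqrt T}\nabla\hat f_t$ onto $\mathcal E^N$.

The projection splits into projections onto intervals and onto $G$-dimensional simplices.

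**Proposition 8.** *Fix a sketch with error $\eta$ and probes for it. On any sequence of at most $T$ buyers, and for any menu $M\subseteq\mathcal E$ of length at most $\ell$, the expected revenue of Algorithm 1 is at least*
$$c^2\sum_t\Phi(M,v^t)-\frac1\varepsilon\sum_t\eta(v^t)-\varepsilon T-\frac{2W}{\varepsilon}\sqrt{2m(G+1)NT}.$$

*Proof.* Define the linear function
$$f_t(\theta)=\tfrac1\varepsilon\big[U(v^t,\theta_{s_t}^c)-U(v^t,\theta_{j_t})\big].$$
For every table $\theta$, we have $U(v^t,\theta_{j_t})\le u(v^t,\theta)$. Since $j_t$ is optimal in $\tilde\theta^t$, we also have $U(v^t,\theta^t_{j_t})\ge u(v^t,\theta^t)-\varepsilon^2$. With $\theta^*$ from Theorem 2(3), it follows that
$$f_t(\theta^*)\ge F(\theta^*;v^t,s_t),\qquad f_t(\theta^t)\le F(\theta^t;v^t,s_t)+\varepsilon.\tag{2}$$

Condition on $\omega$, the earlier rounds, and the current perturbation of the fees. These determine $\theta^*$ and $\theta^t$. They also determine $j_t$ almost surely, because the perturbation removes ties. The remaining randomness of the probes is fresh. By Definition 7, conditioning further on $s_t$ leaves $\hat f_t$ with mean $f_t$. So $\mathbb E\hat f_t(\theta)=\mathbb Ef_t(\theta)$ for both $\theta=\theta^*$ and $\theta=\theta^t$.

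Every table has squared norm at most $(m+1)N\le R^2$, and $\|\nabla\hat f_t\|\le\Lambda$. Taking expectations in (F2), then using (2) and Theorem 2(3), gives
$$\mathbb E\sum_tF(\theta^t;v^t,s_t)\ge\sum_t\Big(\Phi(M,v^t)-\frac{\eta(v^t)}\varepsilon\Big)-\varepsilon T-R\Lambda\sqrt T.$$
By Lemma 6 and Theorem 2(2), the revenue in round $t$ is at least $c^2F(\theta^t;v^t,s_t)$. The claim follows since $c\le1$. ∎

*Proof of Theorem 5.* Take $W=m$, the prices of Lemma 3, and the sketch of Lemma 4.

For an item $i$, a threshold $\tau$ and $\lambda\in\{c,1\}$, consider the $G$ tariffs that charge the fee $\tau$ and offer only item $i$, at per-unit price $\lambda b$ with $b\in B$. Their utilities are $S_i(\lambda b)-\tau$. Their ladder, in increasing order of $b$, therefore reveals all indicators $\mathbb 1\{S_i(\lambda b)>\tau\}$. For a uniform threshold, ties have probability zero.

We use $k+2$ such ladders as probes. Those with parameters $(i_r,\tau_r,c)$ reveal the label. The other two use a fresh uniform pair $(i,\tau)$, with $\lambda=c$ and $\lambda=1$. They give
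$$\hat S^\lambda_{i',b}=m\,\mathbb 1\{i'=i\}\,\mathbb 1\{S_i(\lambda b)>\tau\},$$
which satisfies Definition 7.

The posted menu has at most $(N+1)^2(G+1)^{k+2}$ entries, and a round takes $m(G+1)^{O(k)}$ operations. Apply Proposition 8 to the menu $M'$ of Lemma 3. Since $c^2\ge1-2\varepsilon$ and $\mathrm{OPT}_\ell\le mT$, the regret is at most
$$5\varepsilon mT+\frac{2m}\varepsilon\sqrt{2m(G+1)^{k+1}T}.$$
This is at most $6\varepsilon mT$ when $T\ge8m(G+1)^{k+1}/\varepsilon^4$. Replacing $\varepsilon$ by $\varepsilon/6$ proves the theorem. ∎

### 3.3 Distributional Learning

**Theorem 9.** *Let $\mathcal D$ be a distribution over bounded valuations, and let $L$ be as in Theorem 5. Using $O(mL)$ samples and $\mathrm{poly}(m,K,L)$ time, one can output a menu of at most $L$ tariffs with expected revenue at least $\mathrm{OPT}_\ell(\mathcal D)-\varepsilon m$.*

*Proof.* Simulate the online algorithm on $T=\lceil mL\rceil$ samples, and output $M_t$ for a uniformly random $t$. The menu $M_t$ is independent of $v^t$, so the output's expected revenue equals the algorithm's expected average revenue. Finally, $\mathbb E\,\mathrm{OPT}_\ell\ge T\cdot\mathrm{OPT}_\ell(\mathcal D)$. ∎

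## 4 Menus of Lotteries

Now $K=1$, $B=\{0\}$ and $G=1$. Blends and ladders of lotteries are menus of lotteries, so Algorithm 1 stays within this family. We assume $m,H\ge2$.

### 4.1 Discretization Procedure

The sketch of Lemma 4 now has $2^k=\ell^{O(1/\varepsilon^4)}$ labels. Its error is proportional to $m$, which is too large if each buyer values only a few items. The next sketch has error proportional to the buyer's own total value.

**Lemma 10.** *Let $W=H$, $0<\rho\le1$, $k=\lceil\ln(\ell+1)/(2\rho^2)\rceil$ and $n=\lceil\log_{1+\rho}H\rceil+1$. Valuations with $1\le|v|\le H$ have a sketch with $N=nm^k$ labels and error $2\rho|v|$. It has probes whose blend has at most $2(n+1)(m+1)^{k+1}$ entries.*

*Proof.* The seed $\omega$ is uniform on $[0,1]$. Let $w_j=(1+\rho)^{j-1-\omega}$ for $j\in[n]$. The label records the largest $w_j$ below $|v|$, which we call $w$. It also records $k$ independent items $i_1,\dots,i_k$, where item $i$ is drawn with probability $v_i/|v|$. Almost surely, $w$ exists and $w<|v|\le(1+\rho)w$.

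For $e=(x,a)$, put $\bar x=\frac1k\sum_rx_{i_r}$. Let $D_\omega(s)$ maximize $w\bar x-ca$ over $M$. This entry maximizes the unbiased estimate $\hat U(e)=|v|\bar x-ca$ up to an additive $\rho|v|$. So (1) holds with an extra term $\rho|v|$, and (F1) gives error $2\rho|v|$.

The ladder of the grand bundle at prices $w_1,\dots,w_n$ reveals $w$. To sample an item, draw independent standard exponential variables $E_1,\dots,E_m$. Offer $m$ free lotteries, of which the $i$th gives item $i$ with probability $\min_jE_j/E_i$. The buyer selects the minimizer of $E_i/v_i$. It is almost surely unique and equals $i$ with probability $v_i/|v|$.

Use $k+1$ independent menus of this kind to obtain $i_0,\dots,i_k$. As a last probe, offer the grand bundle at a fresh uniform price $\tau\in[0,H]$. The vectors
$$\hat S^c_i=\hat S^1_i=H\,\mathbb 1\{|v|>\tau\}\,\mathbb 1\{i=i_0\}$$
are independent of the seed and the label, have mean $v$, and have norm at most $H$. ∎

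### 4.2 Online Learning

**Theorem 11.** *For valuations in $[0,1]^m$, there is a bandit algorithm that posts at most $L=\ell^{O(1/\varepsilon^4)}$ lotteries, uses $O(mL)$ operations per round, and has regret at most $\varepsilon mT$ whenever $T\ge mL$.*

*Proof.* Follow the proof of Theorem 5 with $B=\{0\}$. All its probes are then menus of lotteries. In place of Lemma 3, delete the entries with fee above $m$ and use Theorem 2(1). ∎

**Remark.** For $T\ge m^2$, choosing $\varepsilon$ so that $L=\sqrt T$ gives regret $O\big(mT(\log\ell/\log T)^{1/4}\big)$ with $O(m\sqrt T)$ operations per round. If all item values lie between two positive constants, then $\mathrm{OPT}_\ell=\Omega(mT)$, so Theorem 11 gives a multiplicative guarantee in polynomial time. The next result needs no such condition on individual items.

**Theorem 12.** *For valuations with $1\le|v|\le H$, there is a bandit algorithm with the following guarantee, where $L=m^{O(\varepsilon^{-4}\log\ell\,\log^2H)}$. It posts at most $L$ lotteries, uses at most $L$ operations per round, and has expected revenue at least $(1-\varepsilon)\mathrm{OPT}_\ell$ whenever $T\ge L$.*

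*Proof.* Selling the grand bundle at price $p$ shows that $p\cdot\#\{t:|v^t|\ge p\}\le\mathrm{OPT}_\ell$. In particular $T\le\mathrm{OPT}_\ell$, and
$$\sum_t|v^t|=\int_0^H\#\{t:|v^t|\ge p\}\,dp\le(1+\ln H)\,\mathrm{OPT}_\ell.$$
Use Lemma 10 with $\rho=\varepsilon^2/(1+\ln H)$. Entries with fee above $H$ can be deleted from any benchmark menu. For $T\ge16H^2mN/\varepsilon^4$, Proposition 8 and Theorem 2(1) give expected revenue at least
$$c^2\,\mathrm{OPT}_\ell-2\varepsilon\,\mathrm{OPT}_\ell-2\varepsilon T\ge(1-6\varepsilon)\mathrm{OPT}_\ell.$$
Here $k=\Theta(\varepsilon^{-4}\log\ell\,\log^2H)$, so $n$, $H$ and $1/\varepsilon$ are all $2^{O(k)}$. The menu length, the time per round and the required horizon are therefore $m^{O(k)}$. Rescale $\varepsilon$. ∎

### 4.3 Distributional Learning

The proof of Theorem 9 also converts Theorems 11 and 12 into algorithms that learn from samples. When $\ell$ is fixed, we can remove $H$ from the exponent.

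**Theorem 13.** *Let $\mathcal D$ be supported on valuations with $1\le|v|\le H$. With time and samples $H^{O(1)}m^{O(\varepsilon^{-4}\ell^2\log^3(\ell/\varepsilon))}$, one can find, with probability at least $0.9$, a menu of lotteries with expected revenue at least $(1-\varepsilon)\mathrm{OPT}_\ell(\mathcal D)$.*

The reason is that a short menu earns almost all its revenue from a few scales of $|v|$. The proof is in Appendix A.1.

### 4.4 Lower Bounds

**Theorem 14.** *There is a constant $\varepsilon_0>0$ for which the following problem is NP-hard. Given $\ell$ and an explicit distribution $\mathcal D$ on $[0,1]^m$ on which no menu earns more than $\frac58m$, distinguish $\mathrm{OPT}_\ell(\mathcal D)=\frac58m$ from $\mathrm{OPT}_\ell(\mathcal D)\le(\frac58-\varepsilon_0)m$.*

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner posting at most $\ell$ lotteries has regret at most $\varepsilon_0mT/3$ at a polynomial horizon, even with full information. Indeed, run such a learner on samples from $\mathcal D$ and evaluate its menus exactly. In the first case, Markov's inequality shows that one of them earns more than $(\frac58-\varepsilon_0)m$ with probability at least $2/3$. In the second case, none does.

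The next theorem is unconditional. For a unit-demand buyer, lotteries must also satisfy $\sum_ix_i\le1$.

**Theorem 15.** *Consider a bandit algorithm that posts at most $L$ lotteries in each of $T$ rounds, with no limit on its computation.*

1. *For all sufficiently small $\varepsilon$ and all $\ell\ge1/\varepsilon$, there is $m=O(\varepsilon^{-1}\log\ell)$ such that regret at most $\varepsilon mT$ on every sequence in $[0,1]^m$ requires $T(L+1)\ge\ell^{\,\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))}$.*
2. *For large $m$ and $3\le\ell\le m$, expected revenue at least $0.99\,\mathrm{OPT}_\ell$ on every sequence with $1\le|v|\le2$ requires $T(L+1)\ge m^{\Omega(\log\ell)}$.*
3. *For the same $m$ and $\ell$, regret at most $T/100$ on every sequence of unit-demand buyers with values in $[0,1]$ requires $T(L+1)\ge m^{\Omega(\log\ell)}$.*

The proofs are in Appendices A.2 and A.3.

## 5 Discussion

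**Discretizing Menus versus Discretizing Buyers.** Both approaches are independent of the data. A cover of the menus gives $\sqrt T$ regret with full information, but it must be searched. A sketch of the buyers gives one concave program of polynomial size for both families. Its regret decays more slowly in $T$. By Theorem 15(1), no bandit algorithm posting $\mathrm{poly}(m,\ell,T)$ lotteries can have regret $\mathrm{poly}(m,\ell)\,T^{1-\Omega(1)}$.

**Open Directions.** The best exponent of $\ell$ lies between $\tilde\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-4})$. We do not know whether the quasi-polynomial lower bound for unit-demand buyers can be matched. We also do not know whether Theorem 5 holds when the posted tariffs must be deterministic.

## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
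- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- R. Arriaga, S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- P. Awasthi, M. Charikar, R. Krishnaswamy, A. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.
- M.-F. Balcan, H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
- M.-F. Balcan, A. Blum, J. Hartline, Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *JCSS*, 2008.
- M.-F. Balcan, T. Pagare, K. Singh. Learning to price with persuasion. arXiv:2608.16699, 2026.
- M.-F. Balcan, S. Prasad, T. Sandholm. Efficient algorithms for learning revenue-maximizing two-part tariffs. *IJCAI*, 2020.
- M.-F. Balcan, T. Sandholm, E. Vitercik. A general theory of sample complexity for multi-item profit maximization. *EC*, 2018.
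- S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.
- Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, S.-H. Teng. Mixture selection, mechanism design, and signaling. *FOCS*, 2015.
- Y. Dai, T. Lin, A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- S. Dughmi, L. Han, N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014.
- P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- S. Hart, N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *JET*, 2019.
- C. Hertrich, Y. Tao, L. Végh. Mode connectivity in auction design. *NeurIPS*, 2023.
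- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- P. Kothari, D. Mohan, A. Schvartzman, S. Singla, S. M. Weinberg. Approximation schemes for a unit-demand buyer with independent items via symmetries. *FOCS*, 2019.
- D. McAllester, T. Hazan, J. Keshet. Direct loss minimization for structured prediction. *NIPS*, 2010.
- M. Mohri, A. Muñoz Medina. Learning algorithms for second-price auctions with reserve. *JMLR*, 2016.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
- S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

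## A Missing Proofs of Section 4

### A.1 Proof of Theorem 13

Write $\mathrm{OPT}=\mathrm{OPT}_\ell(\mathcal D)$. Bundling shows that $\mathrm{OPT}\ge1$ and that $p\Pr[|v|\ge p]\le\mathrm{OPT}$ for all $p$. Fix a menu $M$ of length at most $\ell$, with fees at most $H$, that earns at least $(1-\varepsilon)\mathrm{OPT}$.

A buyer who selects an entry with fee $a>0$ has $|v|\ge a$. Buyers with $|v|>a\ell/\varepsilon$ contribute at most $\varepsilon\,\mathrm{OPT}/\ell$ through that entry. Let $J$ be the union of the intervals $[2^j,2^{j+1})$, $0\le j\le\log_2H$, that meet $[a,a\ell/\varepsilon]$ for some fee $a$ of $M$. There are at most $n_0=\ell(\log_2(\ell/\varepsilon)+2)$ such intervals. Hence
$$\mathbb E\big[\mathrm{Rev}(M,v)\mathbb 1\{|v|\in J\}\big]\ge(1-2\varepsilon)\mathrm{OPT},\qquad\mathbb E\big[|v|\mathbb 1\{|v|\in J\}\big]\le2n_0\,\mathrm{OPT}.$$

Use Lemma 10 with $\rho=\varepsilon^2/(2n_0)$. Draw $T=\lceil16H^2mN/\varepsilon^4\rceil$ samples, and pass to Algorithm 1 only those with $|v|\in J$. Let $M_t$ be the menu it is ready to post when sample $t$ arrives. This menu is independent of that sample, and its revenue on a discarded sample is nonnegative. By Proposition 8, a uniformly chosen $M_t$ has expected revenue at least
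$$c^2(1-2\varepsilon)\mathrm{OPT}-2\varepsilon\,\mathrm{OPT}-2\varepsilon\ge(1-8\varepsilon)\mathrm{OPT}.$$
Revenues lie in $[0,H]$, so this menu earns at least $(1-9\varepsilon)\mathrm{OPT}$ on $\mathcal D$ with probability at least $\varepsilon/H$.

There are at most $2H$ possible sets $J$. Run the procedure $\lceil3H/\varepsilon\rceil$ times for each. With probability at least $0.95$, some output earns at least $(1-9\varepsilon)\mathrm{OPT}$. By Hoeffding's inequality, $O(H^2\varepsilon^{-2}\log(H/\varepsilon))$ fresh samples estimate the revenues of all outputs within $\varepsilon$, with probability at least $0.95$. The empirically best output then earns at least $(1-11\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$. The running time follows from $k=O(\rho^{-2}\log\ell)$. ∎

### A.2 Proof of Theorem 14

The reduction uses stars in triangle-free graphs, as in the $k$-means reduction of Awasthi et al. (2015).

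For some $\delta>0$, it is NP-hard to distinguish graphs $(V,E)$ with a vertex cover of size $\kappa$ from graphs whose covers all have size at least $\kappa+\delta|E|$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Subdividing each edge twice removes all triangles, triples the number of edges, and increases the minimum cover by exactly $|E|$. After decreasing $\delta$ and discarding instances of bounded size, we may therefore assume that the graph is triangle-free and that the second threshold is $\kappa+1+\delta|E|$. Set $\ell=\kappa+1$.

Construct functions $\chi_w:[m]\to\{\pm1\}$, for $w\in V$, that are four-wise independent uniform signs on a uniformly random item. This can be done in polynomial time with $m=O(|V|^2)$ (Alon et al., 1986). For an edge $f=\{w,w'\}$, let $g_f=(\chi_w+\chi_{w'})/2$.

With probability $1/2$, the buyer values every item at $1$. Otherwise her valuation is $(1+g_f)/2$ for a uniformly random edge $f$. Write $\langle\cdot\rangle$ for the average over items, and measure payments in units of $m$.

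Suppose the buyer of edge $f$ selects $(x_f,a_f)$. Her utility is nonnegative, so $2a_f\le\langle x_f\rangle+\langle x_fg_f\rangle$. The all-ones buyer could select the same entry, so she pays at most $1-\langle x_f\rangle+a_f$. The two payments sum to at most $1+\langle x_fg_f\rangle$. Therefore
$$\text{revenue}\le\tfrac12+\tfrac12\,\mathbb E_f\langle x_fg_f\rangle.\tag{3}$$
Since $\langle xg_f\rangle\le\langle\max(g_f,0)\rangle=1/4$, no menu earns more than $5/8$.

Suppose there is a cover of size $\kappa$. Offer $(1+\chi_w)/2$ at price $3/8$ for each $w$ in the cover, and the grand bundle at price $7/8$. An edge buyer has utility zero for the lotteries of her endpoints and negative utility for all other non-null entries. The all-ones buyer has utility $1/8$ for every non-null entry. With ties favoring the seller, the revenue is $5/8$.

Now suppose every cover has size at least $\ell+\delta|E|$. For disjoint edges $f,f'$ and any $x\in[0,1]^m$, four-wise independence gives
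$$\langle xg_f\rangle+\langle xg_{f'}\rangle\le\langle\max(g_f+g_{f'},0)\rangle=3/8.$$
So the edges with $\langle xg_f\rangle>3/16$ pairwise intersect. As the graph is triangle-free, they share a vertex. For a menu of length $\ell$, the edges with $\langle x_fg_f\rangle>3/16$ are thus covered by $\ell$ vertices. At least $\delta|E|$ other edges remain, and (3) bounds the revenue by $5/8-\delta/32$. ∎

### A.3 Proof of Theorem 15

We hide a correlation between which items a buyer likes and how much she will pay. The information bound follows the statistical-query argument for parities (Kearns, 1998; Steinhardt et al., 2016). The instances draw on planted constraint satisfaction (Feldman et al., 2015) and on the quadratic embedding of Klivans and Sherstov (2009).

**Hidden distributions.** Fix integers $k\ge1$ and $n\ge2$. Let $C^\perp\subseteq\mathbb F_2^k$ be maximal among subspaces whose nonzero words have weight above $k/10$, and let $C$ be its dual. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. By maximality, the balls around $C^\perp$ cover $\mathbb F_2^k$, so $|C|=2^k/|C^\perp|\le2^{0.47k}$. The balls around $C$ therefore miss some word $d$. Thus $C$ and $C+d$ are at distance more than $k/10$.

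Let $P_0$ be uniform on pairs $(y,z)\in\{0,1\}\times(\mathbb F_2^n)^k$. For $h\in(\mathbb F_2^n\setminus\{0\})^k$, put $h(z)=(h_r\cdot z_r)_{r\le k}\in\mathbb F_2^k$. Let $P'_h$ be $P_0$ conditioned on $h(z)\in C+yd$. The bit $y$ remains uniform. The density of $P'_h$ with respect to $P_0$ is $1+f_h$, where
$$f_h(y,z)=\sum_{w\in C^\perp\setminus\{0\}}(-1)^{w\cdot(h(z)+yd)}.$$

The summands are distinct characters, so $\|f_h\|^2\le2^k$ in $L^2(P_0)$. If $f_h$ and $f_{h'}$ share a character, then $h$ and $h'$ agree on the support of a nonzero word of $C^\perp$, hence in more than $k/10$ positions. For fixed $h$, the fraction of such $h'$ is at most $2^k(2^n-1)^{-k/10}$. Greedy selection gives a set $\mathcal H$ of size at least $2^{(n-1)k/10-k}$ whose functions $f_h$ are pairwise orthogonal.

**Lemma 16.** *Let $\sigma>0$ and $0<2\gamma\le\alpha\le1$. Let $\psi$ map each $z$ to a valuation, independently of $h$. Assume:*

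- *Every feasible allocation is worth at most $\sigma$ to every $\psi(z)$, and one allocation $x^{\mathrm{top}}$ is worth exactly $\sigma$ to all of them.*
- *For each $h$, there are at most $\ell-1$ feasible allocations whose largest value to $\psi(z)$ equals $\alpha\sigma$ when $h(z)\in C$, and is at most $(\alpha-\gamma)\sigma$ when $h(z)\in C+d$.*

*If $T(L+1)\le\gamma^32^{(n-21)k/10-7}$, then the algorithm has regret at least $\sigma\gamma T/8$ on some sequence of valuations of the form $(1+y)\psi(z)/2$.*

*Proof.* Call the buyer $(1+y)\psi(z)/2$ *low* if $y=0$ and *high* if $y=1$. Fix a menu and $z$. If the low buyer pays $p$, the high buyer obtains utility at least $p$ from the same entry, so she pays at most $\sigma-p$. Hence every menu earns at most $\sigma/2$ under $P_0$.

Under $P'_h$, price the allocations from the second assumption at $\alpha\sigma/2$, and price $x^{\mathrm{top}}$ at $(1-\alpha/2+\gamma)\sigma$. Low buyers take one of the former. High buyers obtain utility $(\alpha/2-\gamma)\sigma\ge0$ from $x^{\mathrm{top}}$ and no more elsewhere. This menu earns $(1+\gamma)\sigma/2$. Set $\delta=\gamma/4$ and $P_h=(1-\delta)P'_h+\delta P_0$. Under $P_h$, the menu earns at least $(1/2+\gamma/4)\sigma$.

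A posted menu partitions the pairs $(y,z)$ into at most $L+1$ nonempty cells $A$, according to the selected entry. We have $P_h(A)\ge\delta P_0(A)$. So the KL divergence of the observation's law under $P_0$ from its law under $P_h$ is at most
$$\sum_A\frac{(P_0(A)-P_h(A))^2}{P_h(A)}\le\sum_A\frac{\langle f_h,\mathbb 1_A\rangle_{P_0}^2}{\delta P_0(A)}.$$
Bessel's inequality gives $\sum_{h\in\mathcal H}\langle f_h,\mathbb 1_A\rangle_{P_0}^2\le2^kP_0(A)$. For every menu, these divergences therefore sum over $\mathcal H$ to at most $(L+1)2^k/\delta$.

Draw the $T$ buyers independently, and include the algorithm's random coins in the transcript. In the chain rule for KL divergence, the history is drawn under $P_0$ for every $h$. Averaging over $\mathcal H$ gives an $h$ for which the divergence between the transcripts is at most
$$\frac{T(L+1)2^k}{\delta|\mathcal H|}\le\frac{\gamma^2}{32}.$$
By Pinsker's inequality, their total variation distance is at most $\gamma/8$. Total revenue is a function of the transcript with values in $[0,\sigma T]$. Its expectation under $P_h$ is thus at most $(1/2+\gamma/8)\sigma T$. The expected regret is at least $\sigma\gamma T/8$, so some sequence has at least this regret. ∎

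**Proof of part 1.** The items are the tuples $(r,i,j,\beta,\beta')\in[k]\times[n]^2\times\{0,1\}^2$. An item has value $1$ in $\psi(z)$ if $(z_{r,i},z_{r,j})=(\beta,\beta')$, and value $0$ otherwise. Thus $m=4kn^2$, $\sigma=kn^2$, and $x^{\mathrm{top}}$ is the grand bundle.

For each $q\in\{0,\dots,n\}^k$ with $q\bmod2\in C$, define
$$x^q_{r,i,j,\beta,\beta'}=\tfrac12-\tfrac12\Big(h_{r,i}\beta-\frac{q_r}n\Big)\Big(h_{r,j}\beta'-\frac{q_r}n\Big)\in[0,1].$$
Let $t_r=\sum_ih_{r,i}z_{r,i}$, summed over the integers, so that $t\bmod2=h(z)$. Then
$$x^q\cdot\psi(z)=\frac\sigma2-\frac12\sum_r(t_r-q_r)^2.$$
If $h(z)\in C$, the choice $q=t$ attains $\sigma/2$. If $h(z)\in C+d$, every allowed $q$ differs from $t$ in more than $k/10$ positions. So we may take $\alpha=1/2$ and $\gamma=1/(20n^2)$.

Choose $n=\lfloor(700\varepsilon)^{-1/2}\rfloor$ and $k=\lfloor\log_{n+1}(\ell-1)\rfloor\ge1$. There are at most $\ell-1$ allocations $x^q$. The regret in Lemma 16 is $mT/(640n^2)>\varepsilon mT$, and its threshold on $T(L+1)$ is $2^{\Omega(nk)}=\ell^{\Omega(n/\log n)}$.

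**Proof of parts 2 and 3.** Choose $k=\lfloor\log_2(\ell-1)\rfloor$ and $n=\lfloor\log_2(m/(2k))\rfloor=\Omega(\log m)$. Items not used below have value zero.

For part 2, the items are the pairs $(r,g)\in[k]\times\mathbb F_2^n$. The valuation $\psi(z)$ assigns $2/k$ to each item $(r,z_r)$ and zero to the others. So $\sigma=2$, and every buyer has total value $1$ or $2$. Take $x^{\mathrm{top}}$ to be the grand bundle. For $w\in C$, let $x^w$ allocate all items $(r,g)$ with $h_r\cdot g=w_r$.

For part 3, the items are the triples $(r,g,\beta)\in[k]\times\mathbb F_2^n\times\mathbb F_2$, with value $\mathbb 1\{g\cdot z_r=\beta\}$ in $\psi(z)$. Here $\sigma=1$, and $x^{\mathrm{top}}$ allocates the item $(1,0,0)$. For $w\in C$, let $x^w$ be uniform over the $k$ items $(r,h_r,w_r)$.

In both cases,
$$x^w\cdot\psi(z)=\sigma\big(1-\mathrm{dist}(h(z),w)/k\big).$$
Lemma 16 applies with $\alpha=1$ and $\gamma=1/10$, and its threshold is $2^{\Omega(nk)}=m^{\Omega(\log\ell)}$. Below the threshold, the regret is at least $\sigma T/80$ while $\mathrm{OPT}_\ell\le\sigma T$. This violates each of the two guarantees. ∎
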